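\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm,enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\vx}{{\bm x}}
\newcommand{\vy}{{\bm y}}
\newcommand{\vz}{{\bm z}}
\newcommand{\vq}{{\bm q}}
\newcommand{\ve}{{\bm e}}
\newcommand{\vw}{{\bm w}}
\newcommand{\vb}{{\bm\beta}}
\newcommand{\vt}{{\bm\theta}}
\newcommand{\vl}{{\bm\lambda}}
\newcommand{\vxi}{{\bm\xi}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
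\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\newenvironment{proofof}[1]
  {\renewcommand{\proofname}{Proof of #1}\begin{proof}}{\qed\end{proof}}

\begin{document}
\title{Necessary Supplies for Bilevel 0-1 Shortest-Path Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
When a binary leader faces a shortest-path follower, each cut linking the leader's variables to the node potentials carries a supply vector. Pacheco, Carvalho and Yu proved that the cuts with one particular supply, the root supply, make the bilinear strong-duality relaxation exact. We determine, on every network, which supplies are necessary.
A finite family recovers the optimal value for all costs if and only if it contains, for each follower path, the supply of a flow along that path that is positive on all its non-bridge arcs. Hence, without internal cut nodes, the root supply is the only one that works alone. For general linear followers, this uniqueness is equivalent to Minkowski indecomposability.
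The convex hull needs far more. We characterize its fibers and show that a supply appears in a new facet, for some costs, exactly when it can be routed after deleting any one arc. A finite family suffices only on theta networks.
Finally, we iterate the spanning-tree construction of supplies. It can run forever whatever its weights, and with unit weights it can close none of the gap. With averaging weights, its bound always converges to the optimum.
\end{abstract}

\section{Introduction}

In a bilevel 0-1 shortest-path problem, a \emph{leader} changes the arc costs of a network through binary decisions, and a \emph{follower} then takes a cheapest route. The leader solves
\begin{equation}\label{eq:bilevel}
 \min\Big\{\bm c^\top(\vx,\vy):\ \vx\in\X,\ \ \vy\in\arg\min_{\vy'\in\Y}\vq(\vx)^\top\vy'\Big\},
\end{equation}
where $\varnothing\ne\X\subseteq\{0,1\}^n$, the map $\vq$ is affine, and $\Y$ is the set of paths. The model covers pricing and interdiction with discrete decisions, and followers given by dynamic programs~\cite{PCY}.

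Dualizing the follower introduces node potentials $\vt$ and one bilinear optimality constraint. Pacheco, Carvalho and Yu~\cite{PCY} strengthen this formulation with cuts $\vb^\top\vt\le\ell(\vx)$, whose coefficient vector $\vb$ is always the \emph{supply} of a network flow. They prove three facts about the choice of $\vb$. The root supply, which sends one unit from origin to destination, closes the objective gap. Unit supplies between all pairs of nodes can fail to describe the convex hull in $(\vx,\vt)$. Lastly, any positive weights on a spanning tree of active arcs give a supply that separates a fractional vertex.

These facts suggest a converse question: \emph{which supplies does one actually need?} They do not say whether other supplies could replace the root supply, whether some finite list describes the hull on a given network, or whether spanning-tree supplies eventually solve the problem. We settle all three points.

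The closest work on the first point is the sufficiency theorem of~\cite{PCY}. V\'asquez et al.~\cite{VLH} also derive cuts from the convexified value function of the follower. Neither paper gives a necessary condition. On the second point, Balas~\cite{Balas} and Blair~\cite{Blair} study when a union of polyhedra with a common matrix needs no new normals. Early et al.~\cite{EKM} and Qu and Lee~\cite{QL} describe the normals of Minkowski sums of polytopes defined by difference constraints, which come from a finite list in each dimension. Such sums correspond to an affinely independent $\X$. We show that the full cube produces a continuum of normals, and we identify it. On the third point, cutting-plane methods are known to stall for general integer variables~\cite{OM}. Our examples have one binary variable and use the best right-hand side in every cut, so the choice of supply is the only cause.

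\paragraph{Contributions and organization.}
Section~\ref{sec:setting} fixes notation, and all proofs are in Appendix~\ref{app}. Our results are the following.
\begin{enumerate}[label=(\roman*)]
\item We characterize the families of supplies that close the objective gap on a given network. Necessity needs only logarithmically many leader variables, and our bound is optimal up to one variable (Section~\ref{sec:gap}).
\item We determine all possible fibers of the convex hull. This yields the possible facet supplies, and the networks on which finitely many suffice (Section~\ref{sec:hull}).
\item We extend both characterizations to followers that optimize over any polytope (Section~\ref{sec:general}).
\item We show that the spanning-tree construction need not terminate, and we locate the threshold for its convergence at a common weight of about $1/N$ on $N$ nodes (Section~\ref{sec:generation}).
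\end{enumerate}

\section{Problem Setting}\label{sec:setting}

We recall the objects of~\cite{PCY} and then define what it means for a family of supplies to suffice.

\subsection{Potentials, supplies and cuts}

The network $(\cV,\cA)$ is acyclic and may have parallel arcs. A \emph{path} goes from the root $r$ to the destination $t$ unless stated otherwise, and we identify it with its arc set and its incidence vector. We assume that there are at least two paths and that every node and arc lies on one. An arc on all paths is a \emph{bridge}, and a node on all paths is a \emph{cut node}. Each path therefore has a non-bridge arc.

We fix $\theta_t=0$ and drop that coordinate. Potentials and supplies then lie in $\R^d$, where $d=|\cV|-1$, and $\ve_t=\bm0$. The incidence matrix $D$ has column $D_a=\ve_u-\ve_v$ for an arc $a$ from $u$ to $v$, and it has rank $d$. For $I\subseteq\cA$, let $\cC_I=\cone\{D_a:a\in I\}$. The \emph{supplies} form the cone $\cB=\cC_\cA$, and the \emph{root supply} is $\vb^r=\ve_r$. Put
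\[
 \Lambda(\vb)=\{\vl\ge\bm0:D\vl=\vb\},\qquad \Pi(\vq)=\{\vt:D^\top\vt\le\vq\}.
\]
For $\vb\in\cB$, the set $\Lambda(\vb)$ is a polytope, and $\Lambda(\vb^r)=\conv(\Y)$. Each $\Pi(\vq)$ is pointed and full-dimensional. By duality,
\[
 f_\vb(\vx):=\min_{\vl\in\Lambda(\vb)}\vq(\vx)^\top\vl=\max_{\vt\in\Pi(\vq(\vx))}\vb^\top\vt .
\]

The \emph{leader--potential set} is $\cS=\{(\vx,\vt):\vx\in\X,\ \vt\in\Pi(\vq(\vx))\}$. Replacing $\X$ by $\conv(\X)$ gives its relaxation $\cP$. The set $\conv(\cS)$ is a polyhedron, and we write $\cH(\bar\vx)=\{\vt:(\bar\vx,\vt)\in\conv(\cS)\}$ for its \emph{fiber} at $\bar\vx\in\conv(\X)$.

A \emph{cut with supply $\vb$} is an inequality $\vb^\top\vt\le\ell(\vx)$, with $\ell$ affine, that is valid for $\cS$. By~\cite[Proposition~3 and Corollary~1]{PCY}, every cut has $\vb\in\cB$, and the cuts with supply $\vb$ together say that $\vb^\top\vt\le\hat f_\vb(\vx)$. Here $\hat f_\vb$ is the concave envelope of the values of $f_\vb$ on $\X$. Equivalently,
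\begin{equation}\label{eq:envelope}
 \hat f_\vb(\bar\vx)=\max\{\vb^\top\vt:\vt\in\cH(\bar\vx)\},
\end{equation}
and this maximum is attained at a vertex of the fiber.

\subsection{Families of supplies}

The network is fixed, and an \emph{instance} is a choice of $(\X,\vq,\bm c)$. We allow negative costs for convenience. Adding a suitable $D^\top\bm\pi$ to $\vq$ makes them positive and only translates the potentials.

A \emph{family} is a nonempty set $\cF\subseteq\cB$, and $\R_+\cF$ is the set of nonnegative multiples of its members. Adding all its cuts to $\cP$ gives
\[
 \cR_\cF=\{(\vx,\vt)\in\cP:\vb^\top\vt\le\hat f_\vb(\vx)\text{ for all }\vb\in\cF\}.
\]
For closed $\cR$ with $\cS\subseteq\cR\subseteq\cP$, the strong-duality relaxation of~\eqref{eq:bilevel} minimizes $\bm c^\top(\vx,\vy)$ over
\[
 \cE(\cR)=\{(\vx,\vt,\vy):(\vx,\vt)\in\cR,\ \vy\in\conv(\Y),\ \vq(\vx)^\top\vy\le\theta_r\}.
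\]
This set is compact, because $\theta_r=f_{\vb^r}(\vx)$ on it and every node lies on a path. The family $\cF$ \emph{closes the gap} of an instance if the minimum over $\cE(\cR_\cF)$ equals the optimum of~\eqref{eq:bilevel}. As in~\cite{PCY}, the bilinear constraint is kept throughout. Their Theorem~1 states that $\{\vb^r\}$ closes the gap of every instance.

\section{Necessary Supplies}\label{sec:necessary}

Section~\ref{sec:gap} treats the optimal value and Section~\ref{sec:hull} treats the convex hull. Section~\ref{sec:general} drops the network assumption.

\subsection{Path supplies and the objective gap}\label{sec:gap}

The root supply can be routed along any path the follower may take. This turns out to be the property that matters. For a path $\vy$, define
\[
 \cW_\vy=\Big\{\sum_{a\in\vy}w_aD_a:\ \vw\ge\bm0,\ w_a\ge1\text{ for every non-bridge arc }a\in\vy\Big\}.
\]
A \emph{path supply of $\vy$} is a positive multiple of an element of $\cW_\vy$. Distances below are Euclidean.

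\begin{theorem}\label{thm:gap}
For a family $\cF$, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $\cF$ closes the gap of every instance.
\item $\cF$ closes the gap of every instance with $\X=\{0,1\}^n$ and $n\le1+\lceil\log_2d\rceil$.
\item $\dist(\R_+\cF,\cW_\vy)=0$ for every path $\vy$.
\end{enumerate}
For finite $\cF$, condition (c) says that $\cF$ contains a path supply of every path.
\end{theorem}

Sufficiency extends the argument of~\cite{PCY}. For necessity we build one test instance per path, which does not depend on the family.

\begin{lemma}\label{lem:test}
For each path $\vy$, there is an instance with $\X=\{0,1\}^n$, $n\le1+\lceil\log_2d\rceil$ and optimal value zero, such that the minimum over $\cE(\cR_\cF)$ is negative whenever $\dist(\R_+\cF,\cW_\vy)>0$.
\end{lemma}

The instance covers $\vy$ by disjoint detours. Each vertex of one facet of the cube makes exactly one detour profitable. A supply along $\vy$ that skips an arc misses the detour around it. A supply that cannot be routed along $\vy$ has enough slack to absorb the violation.

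\begin{corollary}\label{cor:unique}
Let $r=c_0,c_1,\dots,c_h=t$ be the cut nodes in order. A single supply $\vb$ closes the gap of every instance if and only if
\[
 \vb=\sum_{i=1}^h\kappa_i(\ve_{c_{i-1}}-\ve_{c_i}),
\]
where $\kappa_i\ge0$, with strict inequality unless a bridge joins $c_{i-1}$ to $c_i$. In particular, if $h=1$, only the positive multiples of the root supply do so.
\end{corollary}

Independent followers are modeled by placing their networks in series, so the only freedom is to reweight them. Larger families offer little more. If some arc joins $r$ to $t$, every finite family that always closes the gap contains a positive multiple of $\vb^r$. If there are no bridges, all other unit supplies $\ve_u-\ve_v$ together fail, since none is a path supply.

The bound in (b) is optimal up to one variable.

\begin{proposition}\label{prop:log}
Let the network consist of $d$ pairs of parallel arcs in series, and let $2^n<d$. Some finite family with no path supply closes the gap of every instance with at most $n$ leader variables.
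\end{proposition}

\subsection{Movable supplies and the convex hull}\label{sec:hull}

Call a supply \emph{movable} if it can still be routed after any one arc is deleted. The movable supplies form the polyhedral cone
\[
 \cM=\bigcap_{a\in\cA}\cC_{\cA\setminus\{a\}}.
\]
The name and the following decomposition are borrowed from toric geometry~\cite[Chapter~15]{CLS}. For $\vb\in\cB$, let $\underline\lambda_a(\vb)=\min\{\lambda_a:\vl\in\Lambda(\vb)\}$ be the flow that arc $a$ must carry, and let $\vb^\circ=\vb-D\underline\vl(\vb)$.

\begin{lemma}\label{lem:fixed}
We have $\Lambda(\vb)=\underline\vl(\vb)+\Lambda(\vb^\circ)$ and $\vb^\circ\in\cM$. Every cut with supply $\vb$ is the sum of a cut with supply $\vb^\circ$ and the arc inequalities weighted by $\underline\vl(\vb)$. Hence $\cR_\cM=\conv(\cS)$.
\end{lemma}

This is the familiar step of removing multipliers shared by all terms of a disjunction. It shows that a fiber is obtained from $\Pi(\vq(\bar\vx))$ by inequalities with movable supplies. The next theorem shows that fibers obey no other restriction, even when the leader is unconstrained.

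\begin{theorem}\label{thm:fiber}
Let $\bar\vq\in\R^\cA$, and let $\Theta\subseteq\Pi(\bar\vq)$ be finite and nonempty. There are an instance with $\X=\{0,1\}^n$, $n=(|\Theta|+1)|\cA|$, and a point $\bar\vx\in(0,1)^n$ such that $\vq(\bar\vx)=\bar\vq$ and
\begin{equation}\label{eq:fiber}
 \cH(\bar\vx)=\Big\{\vt\in\Pi(\bar\vq):\ \vb^\top\vt\le\max_{\vt'\in\Theta}\vb^\top\vt'\text{ for all }\vb\in\cM\Big\}.
\end{equation}
Conversely, every fiber of every instance has this form.
\end{theorem}

For each point of $\Theta$, the proof writes $\bar\vq$ as an average of cost vectors that put all the slack on a single arc. A movable supply avoids that arc and so never sees the slack. Affine dependencies among the vertices of the cube let all these averages sit over the same $\bar\vx$.

\begin{theorem}\label{thm:hull}
\begin{enumerate}[label=(\alph*)]
\item A vector $\vb\ne\bm0$ is, in some instance, the supply of a facet-defining inequality of $\conv(\cS)$ that is not valid for $\cP$ if and only if $\vb\in\cM$. One can take $\X=\{0,1\}^n$ with $n=|\cV||\cA|$.
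\item A family satisfies $\cR_\cF=\conv(\cS)$ in every instance if and only if the topological closure of $\R_+\cF$ contains $\cM$.
\end{enumerate}
\end{theorem}

A \emph{theta network} consists of an $r\leadsto u$ path, then two or more internally disjoint $u\leadsto v$ paths, then a $v\leadsto t$ path. We allow $u=r$ and $v=t$.

\begin{corollary}\label{cor:theta}
Some finite family describes $\conv(\cS)$ in every instance if and only if the network is a theta network, and then $\{\ve_u-\ve_v\}$ does. Root cuts do so if and only if, in addition, $u=r$ and $v=t$.
\end{corollary}

Thus the failure of unit supplies in~\cite[Example~2]{PCY} occurs on every network that is not a theta network, and no finite enlargement repairs it.

\begin{example}
Take arcs $r\to t$ and $r\to u$, and two arcs $u\to t$. Then $\cB=\cone\{\ve_r-\ve_u,\ve_u\}$ and $\cM=\cone\{\ve_r,\ve_u\}$. A finite family always closes the gap exactly when it contains a positive multiple of $\ve_r$. In contrast, for every $\kappa\ge0$, some instance has a facet with left-hand side $\kappa\theta_r+\theta_u$.
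\end{example}

\subsection{General linear followers}\label{sec:general}

Now let $D\in\R^{d\times\cA}$ be any matrix of rank $d$. Let $\vb^r$ be such that $\Lambda(\vb^r)$ is a polytope with at least two vertices, and let $\Y$ be its vertex set. Keep the previous definitions, with $(\vb^r)^\top\vt$ in place of $\theta_r$ and with
\[
 \cW_\vy=(\vb^r)^\circ+\cC_{\supp\vy}.
\]
This agrees with Section~\ref{sec:gap} on networks, where $\underline\vl(\vb^r)$ is the indicator of the bridges. Recall that a polytope is \emph{Minkowski indecomposable} if every polytope with the same normal fan is a translate of a positive multiple of it.

\begin{theorem}\label{thm:general}
Theorems~\ref{thm:fiber} and~\ref{thm:hull}, and the equivalence of (a) and (c) in Theorem~\ref{thm:gap}, hold for every such follower. Suppose also that each coordinate vanishes at some point of $\Y$. Then the positive multiples of $\vb^r$ are the only single supplies that close the gap of every instance if and only if $\conv(\Y)$ is Minkowski indecomposable.
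\end{theorem}

Higashitani, Padrol and Sanyal~\cite{HPS} prove that a 0/1-polytope that is not a Cartesian product is indecomposable. For any follower with such a polytope, written in the above form, the value function is therefore the only single $f_\vb$, up to scaling, whose convexification always closes the gap.

\section{Cut Generation}\label{sec:generation}

We return to networks and iterate the construction of~\cite[Proposition~4]{PCY}. We call the result the \emph{tree method}. It starts from $\cP^0=\cP$, and its iteration $k$ has three steps.
\begin{enumerate}
\item Choose a minimizer $(\vx^k,\vt^k,\vy^k)$ over $\cE(\cP^k)$ with $\vy^k\in\Y$ and $(\vx^k,\vt^k)$ a vertex of $\cP^k$. Its value is the current \emph{bound}. If $\vx^k\in\X$, stop: this solution is optimal for~\eqref{eq:bilevel}.
\item Choose a maximal forest $T$ of active arcs, ignoring directions. Choose a set $J$ of active earlier cuts whose supplies complete the columns of $T$ to a basis of $\R^d$. With positive weights, set
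\[
 \vb^k=\sum_{a\in T}w_aD_a+\sum_{j\in J}\mu_j\vb^j.
\]
\item Obtain $\cP^{k+1}$ by adding $(\vb^k)^\top\vt\le\ell_k(\vx)$. Here $\ell_k$ defines a facet of the hypograph of $\hat f_{\vb^k}$ and equals $\hat f_{\vb^k}$ at $\vx^k$.
\end{enumerate}
The minimizer in Step~1 exists because the points of $\cP^k$ at which a given path is active form a bounded face. The cited proposition shows that Step~2 is possible and that the cut removes the current vertex, for all positive weights. It makes no claim about convergence, and its authors advise trying root cuts first. The results below show what can go wrong otherwise. They hold for all choices of vertices, forests and sets $J$.

\subsection{Termination}

The construction uses a full basis in order to guarantee separation. This can keep it from ever producing the path supply that Theorem~\ref{thm:gap} requires.

\begin{proposition}\label{prop:forever}
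There is an instance with three nodes, four arcs and one leader variable on which, for every choice of positive weights, the tree method never stops and its bound never reaches the optimum.
\end{proposition}

\subsection{Weights and convergence}

One may still hope to reach the optimum in the limit. Whether this happens depends on the weights, although separation does not.

\begin{theorem}\label{thm:weights}
Let $0<\omega_0\le\omega_1$.
\begin{enumerate}[label=(\alph*)]
\item If $\omega_0(N-3)>1+2\omega_1$, there is an instance with $N$ nodes, one leader variable and optimal value zero on which every run with all weights in $[\omega_0,\omega_1]$ is infinite and has bound $-1$ at every iteration.
\item Let $\rho<1$. Suppose that $w_a\in[\omega_0,\omega_1]$ for $a\in T$ and $\sum_{j\in J}\mu_j\le\rho$ at every iteration. Then, on every instance, the method either stops or its bound converges to the optimum.
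\end{enumerate}
\end{theorem}

Suppose that all weights equal $\omega$ and that $N\ge6$. Since $|J|\le N-2$, the method converges on all $N$-node instances if $\omega<1/(N-2)$. It closes none of the gap on some $N$-node instance if $\omega>1/(N-5)$. In particular, summing the $N-1$ selected vectors fails already on seven nodes, while averaging them always converges. In (a), arcs that the follower does not use outweigh the relevant ones, and each new supply inherits this imbalance. One root cut closes the gap of that instance.

\section{Conclusions}

We determined which supplies a formulation needs if it is to work for all costs on a given network. The optimal value needs a path supply for each follower path, possibly as a limit, and this singles out the root supply. The convex hull needs the whole movable cone, which is a single ray only on theta networks. Spanning-tree supplies separate every fractional vertex, but they can miss path supplies forever, and their weights decide whether the bound converges.

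Our gap results concern the relaxation with the bilinear constraint. We do not know whether logarithmically many leader variables, which suffice in Theorem~\ref{thm:gap}, also suffice in Theorem~\ref{thm:hull}(a).

\appendix
\section{Deferred Proofs}\label{app}

\subsection{The test instance}

\begin{proofof}{Lemma~\ref{lem:test}}
\emph{Detours.} Let $v_0=r,v_1,\dots$ be the nodes of $\vy$. A \emph{detour} is a directed $v_i\leadsto v_j$ path with no arc and no internal node on $\vy$. It \emph{spans} the arcs of $\vy$ between $v_i$ and $v_j$. By acyclicity, every path meets the nodes of $\vy$ in increasing order. So each non-bridge arc of $\vy$ is spanned by a detour, taken from a path that avoids it.

Choose as few detours $P_1,\dots,P_k$ as possible that span all non-bridge arcs of $\vy$. Then $1\le k\le d$. No two share an internal node. Otherwise we could walk from the earlier start to that node and on to the later end, and this one detour would replace both. In particular, the $P_i$ are arc-disjoint.

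\emph{The instance.} Let $\vx=(x_0,\vz)$ with $\vz\in\{0,1\}^{\lceil\log_2k\rceil}$. By repeated halving, partition the binary points with $x_0=1$ into $k$ subcubes $Z_1,\dots,Z_k$. Let $h_i$ be the affine function that gives the Hamming distance from a binary point to $Z_i$. It satisfies $h_i(\vx)\ge1-x_0$ on the unit cube. Cutting off cube vertices separately in this way follows the standard tight example for Doignon's theorem~\cite{Doignon}. Set
\[
 q_a(\vx)=\begin{cases}0&a\in\vy,\\ (2h_i(\vx)-1)/|P_i|&a\in P_i,\\ 1&\text{otherwise.}\end{cases}
\]
When the follower takes $\vy'$, the leader pays $-x_0+\sum_{a\in\vy}(1-y'_a)$; the additive constant is immaterial. If $\vx\in Z_i$, then $P_i$ costs $-1$, so $\vy'\ne\vy$ and the leader pays at least zero. If $x_0=0$, she pays at least zero, and $\vy'=\vy$ attains zero. Hence the optimum is zero.

For $0<\delta\le1/2$, let $\bar\vx=(\delta,\frac12\bm1)$. Then $\vq(\bar\vx)\ge\bm0$, so $(\bar\vx,\bm0,\vy)$ lies in $\cE(\cP)$ and has value $-\delta$. We show that no cut from $\cF$ removes this point when $\delta$ is small.

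\emph{Points in the fiber.} Let $b$ be a non-bridge arc of $\vy$, let $P_i$ span it, and take $\vx\in Z_i$. Define $\vt^b$ to be $-1$ on the nodes of $\vy$ up to the tail of $b$, and $0$ on the later ones. Interpolate linearly along each $P_j$, and put $0$ on all remaining nodes. Then $\vt^b\in[-1,0]^d$. The value $D_a^\top\vt^b$ is $-1$ for $a=b$, zero on the rest of $\vy$, and $-1/|P_i|$ on $P_i$. It is at most zero on the other detours, whose costs are positive, and at most one elsewhere. Thus $(\vx,\vt^b)\in\cS$.

Next let $\bm u$ satisfy $\|\bm u\|\le1$ and $D_a^\top\bm u\le\ 0$ for $a\in\vy$. At every binary point with $x_0=0$, all arcs outside $\vy$ cost at least $1/d$, so $\bm u/(2d)$ is a feasible potential. Since $\delta\le1/2$, we have $\bar\vx=\delta\vx+(1-\delta)\vx'$ for some $\vx'$ in the facet $x_0=0$ of the cube. Therefore
\begin{equation}\label{eq:points}
 \delta\vt^b+\frac{1-\delta}{2d}\,\bm u\in\cH(\bar\vx).
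\end{equation}

\emph{Separating supplies.} Suppose that $\vb\in\cB$ has $\hat f_\vb(\bar\vx)<0$. Write $\vb=D\vw+\vxi$, where $\vw\ge\bm0$ is supported on $\vy$ and $D\vw$ is the Euclidean projection of $\vb$ onto $\cC_\vy$. Then $D_a^\top\vxi\le0$ for $a\in\vy$, and $\vb^\top\vxi=\|\vxi\|^2$. Apply~\eqref{eq:points} with $\bm u=\vxi/\|\vxi\|$, or with $\bm u=\bm0$ if $\vxi=\bm0$. Since $\vb^\top\vt^b\ge-w_b-\sqrt d\,\|\vxi\|$, we obtain
\[
 w_b>L\|\vxi\|,\qquad\text{where } L=\frac{1-\delta}{2d\delta}-\sqrt d,
\]
for every non-bridge arc $b\in\vy$. Let $\varepsilon=\dist(\R_+\cF,\cW_\vy)>0$, and choose $\delta$ so that $L\ge1/\varepsilon$. The least of these $w_b$ is a number $\kappa>0$, and $\vb/\kappa$ is at distance less than $\varepsilon$ from $D\vw/\kappa\in\cW_\vy$. Hence $\vb\notin\cF$. It follows that $(\bar\vx,\bm0,\vy)\in\cE(\cR_\cF)$.
\end{proofof}

\subsection{Families that close the gap}

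\begin{proofof}{Theorem~\ref{thm:gap}}
Clearly (a) implies (b), and Lemma~\ref{lem:test} shows that (b) implies (c).

Assume (c), and take $(\bar\vx,\bar\vt,\bar\vy)\in\cE(\cR_\cF)$. Write $\bar\vy$ as a convex combination of paths with positive weights, and let $\vy$ be one of them. By weak duality and the optimality constraint, all arcs of $\vy$ are active at $(\bar\vx,\bar\vt)$. It suffices to show that $(\bar\vx,\vy)$ is a convex combination of feasible pairs of~\eqref{eq:bilevel}.

By (c), there are $\vb^k=D\vw^k+\vxi^k\in\R_+\cF$ with $\vxi^k\to\bm0$ and $\vw^k$ as in the definition of $\cW_\vy$. By~\eqref{eq:envelope}, for each $k$ some vertex $\vt^*$ of $\cH(\bar\vx)$ satisfies $(\vb^k)^\top(\bar\vt-\vt^*)\le0$. Pass to a subsequence on which $\vt^*$ is constant. Put $\bm s=\vq(\bar\vx)-D^\top\vt^*\ge\bm0$. For $a\in\vy$ we have $s_a=D_a^\top(\bar\vt-\vt^*)$, so
\[
 \sum_{a\in\vy}w^k_as_a\le(\vxi^k)^\top(\vt^*-\bar\vt)\longrightarrow0 .
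\]
Hence $\bm s$ vanishes on the non-bridge arcs of $\vy$.

Write $(\bar\vx,\vt^*)$ as a convex combination of points $(\vx^i,\vt^i)\in\cS$ with positive weights. Their slack vectors $\bm s^i\ge\bm0$ average to $\bm s$, so they vanish on the same arcs. On all other arcs, every path $\vy'$ has $y'_a\ge y_a$. Therefore
\[
 \vq(\vx^i)^\top(\vy'-\vy)=(\bm s^i)^\top(\vy'-\vy)\ge0 .
\]
So each $(\vx^i,\vy)$ is feasible for~\eqref{eq:bilevel}, which proves (a).

If $\cF$ is finite, then $\R_+\cF$ is a finite union of polyhedra. Two polyhedra at distance zero intersect, and $\bm0\notin\cW_\vy$. This gives the last assertion.
\end{proofof}

\begin{proofof}{Corollary~\ref{cor:unique}}
A supply of the stated form is a path supply of every path. Conversely, a path supply of every path vanishes at each node that some path misses. Its flow along a path is thus a constant $\kappa_i\ge0$ between $c_{i-1}$ and $c_i$. Both ends of a bridge are cut nodes. So this part of the path is either one bridge or contains none, and in the second case $\kappa_i>0$.
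\end{proofof}

\begin{proofof}{Proposition~\ref{prop:log}}
Let $v_0,\dots,v_d$ be the nodes. Let $\cF$ consist of the vectors $\vb_I=\sum_{i\in I}(\ve_{v_{i-1}}-\ve_{v_i})$ with $|I|\le2^n$. None is a path supply. Let $\vy$ be a path that is active at $(\bar\vx,\bar\vt)\in\cR_\cF$. For each $\vx\in\X$ at which $\vy$ is not shortest, put into $I$ one stage at which $\vy$ uses the strictly more expensive arc. Then $\vb_I\in\cF$.

As in the proof of Theorem~\ref{thm:gap}, the cuts with supply $\vb_I$ make $\bar\vx$ an average of the leader parts of points of $\cS$ at which the arcs of $\vy$ in the stages $I$ are active. An active arc is cheapest in its stage. By the choice of $I$, the path $\vy$ is shortest at all these points.
\end{proofof}

\subsection{Fibers of the convex hull}

\begin{proofof}{Lemma~\ref{lem:fixed}}
Every flow in $\Lambda(\vb)$ dominates $\underline\vl(\vb)$, which gives the first identity. Each coordinate then has minimum zero on $\Lambda(\vb^\circ)$, so $\vb^\circ\in\cM$. The identity also gives $f_\vb(\vx)=f_{\vb^\circ}(\vx)+\vq(\vx)^\top\underline\vl(\vb)$. Hence, if $\vb^\top\vt\le\ell(\vx)$ is a cut, so is $(\vb^\circ)^\top\vt\le\ell(\vx)-\vq(\vx)^\top\underline\vl(\vb)$. Thus $\cR_\cM$ satisfies every cut.
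\end{proofof}

\begin{proofof}{Theorem~\ref{thm:fiber}}
The converse follows from Lemma~\ref{lem:fixed} and~\eqref{eq:envelope}, with $\Theta$ the vertex set of the fiber.

Let $K$ be the right-hand side of~\eqref{eq:fiber}. It equals $\Pi(\bar\vq)\cap(\conv(\Theta)+\cM^*)$, where $\cM^*$ is the polar cone of $\cM$. So $K$ is obtained from $\Pi(\bar\vq)$ by finitely many inequalities
\[
 (\vb^j)^\top\vt\le\eta_j:=\max_{\vt'\in\Theta}(\vb^j)^\top\vt',\qquad \vb^j\in\cM\setminus\{\bm0\}.
\]

\emph{Concentrating the slack.} Let $m=|\cA|\ge2$, and identify $\cA$ with the integers modulo $m$. Write $\Theta=\{\vt^1,\dots,\vt^L\}$ and $\bm s^i=\bar\vq-D^\top\vt^i\ge\bm0$. Define
\[
 \vq^{i,a}=D^\top\vt^i+m\,s^i_a\ve_a .
\]
Then $\vt^i\in\Pi(\vq^{i,a})$ and $\frac1m\sum_a\vq^{i,a}=\bar\vq$. For $\vb\in\cM$, some flow avoids $a$, so
\begin{equation}\label{eq:blind}
 \min_{\vl\in\Lambda(\vb)}(\vq^{i,a})^\top\vl=\vb^\top\vt^i .
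\end{equation}

\emph{Placing the costs on the cube.} The leader vector consists of blocks $\vz^0,\dots,\vz^L\in\{0,1\}^\cA$. For $1\le i\le L$, let $\vx^{i,a}$ have block $i$ equal to $\ve_{a+1}$ and all other blocks equal to $\ve_a$. For each $i$, these $m$ points average to $\bar\vx=\frac1m\bm1$. The points $\vx^{i,a}$ are exactly the binary solutions of
\[
 \bm1^\top\vz^i=1\quad(0\le i\le L),\qquad
 \sum_{i=1}^Lz^i_a=(L-1)z^0_a+z^0_{a-1}\quad(a\in\cA).
\]
Add the residuals of these equations with distinct powers of a large integer as weights, as in~\cite{Bradley}. This gives an affine function $\tau$, integer-valued on binary points, whose binary zeros are exactly the $\vx^{i,a}$. In particular, $\tau(\bar\vx)=0$.

For $0\le a<m$, let $\bm p^{i,a}=\sum_{b=0}^{a-1}(\vq^{i,b}-\bar\vq)$. The sum over all $m$ arcs is zero, so $\bm p^{i,a+1}-\bm p^{i,a}=\vq^{i,a}-\bar\vq$ holds cyclically. Hence the affine map
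\[
 \tilde\vq(\vx)=\bar\vq+\sum_{i=1}^L\sum_{a\in\cA}(z^i_a-z^0_a)\,\bm p^{i,a}
\]
satisfies $\tilde\vq(\vx^{i,a})=\vq^{i,a}$ and $\tilde\vq(\bar\vx)=\bar\vq$.

\emph{Suppressing the other binary points.} We create a ridge along $\tau=0$, much as in the \textsc{Partition} reduction of~\cite{PCY}. Each $\Lambda(\vb^j)$ has more than one point, since a unique flow that avoids every arc is zero. So we can choose $\bm g\in\R^\cA$ such that $\bm g^\top\vl$ is nonconstant on every $\Lambda(\vb^j)$. Let its range there be $[\gamma_j-\kappa_j,\gamma_j+\kappa_j]$, with $\kappa_j>0$. For $M>0$, set
\[
 \vq(\vx)=\tilde\vq(\vx)+M\tau(\vx)\,\bm g .
\]
Let $C$ bound $\tilde\vq(\vx)^\top\vl$ over all binary $\vx$, all $j$ and all $\vl\in\Lambda(\vb^j)$. A flow at the appropriate end of the range gives
\[
 f_{\vb^j}(\vx)\le C+M\gamma_j\tau(\vx)-M\kappa_j|\tau(\vx)|
\]
for binary $\vx$. Take $M$ with $C-M\kappa_j\le\eta_j$ for all $j$. Then
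\[
 (\vb^j)^\top\vt\le\eta_j+M\gamma_j\tau(\vx)
\]
is valid for $\cS$. This follows from the preceding bound where $\tau(\vx)\ne0$, and from~\eqref{eq:blind} where $\tau(\vx)=0$. Substituting $\bar\vx$ gives $\cH(\bar\vx)\subseteq K$.

Finally, averaging the points $(\vx^{i,a},\vt^i)\in\cS$ over $a$ gives $\Theta\subseteq\cH(\bar\vx)$. So every point of $K$ satisfies all cuts with movable supplies at $\bar\vx$. Lemma~\ref{lem:fixed} yields $K\subseteq\cH(\bar\vx)$.
\end{proofof}

The following consequence is used twice below.

\begin{lemma}\label{lem:witness}
Let $I\subseteq\cA$ and $\bm\gamma\in\cM$, and suppose that $\dist(\R_+\cF,\bm\gamma+\cC_I)>0$. There are an instance and a point $\bar\vx$ such that $q_a(\bar\vx)=0$ for $a\in I$, $(\bar\vx,\bm0)\in\cR_\cF$, and $\hat f_{\bm\gamma}(\bar\vx)<0$.
\end{lemma}

\begin{proof}
Let $\varepsilon$ be the distance, and consider the polytope
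\[
 Z=\{\vt\in[-1,1]^d:\ \bm\gamma^\top\vt\le-\varepsilon,\ D_a^\top\vt\le0\text{ for }a\in I\}.
\]
For $\vb\in\cF$, the convex set $\R_+\vb-\bm\gamma-\cC_I$ is at distance at least $\varepsilon$ from the origin. So some unit vector $\vt$ has inner product at least $\varepsilon$ with all its points. This forces $\vt\in Z$ and $\vb^\top\vt\ge0$.

Put $\bar q_a=0$ for $a\in I$ and $\bar q_a=\|D_a\|_1$ otherwise, so that $Z\cup\{\bm0\}\subseteq\Pi(\bar\vq)$. Apply Theorem~\ref{thm:fiber} to the vertices of $Z$. Then $Z\subseteq\cH(\bar\vx)$, which gives $\hat f_\vb(\bar\vx)\ge0$ for all $\vb\in\cF$. Since $\bm\gamma\in\cM$, we also have $\hat f_{\bm\gamma}(\bar\vx)\le-\varepsilon$.\qed
\end{proof}

\subsection{Facet supplies}

\begin{proofof}{Theorem~\ref{thm:hull}}
(a) Suppose that a facet-defining inequality has supply $\vb\in\cB\setminus\cM$. Then $\underline\lambda_a(\vb)>0$ for some $a$. By Lemma~\ref{lem:fixed}, arc $a$ is active on the whole facet. The affine hull of $\cS$ is $\aff(\X)\times\R^d$, and $D_a\ne\bm0$. So the given inequality and that of arc $a$ define the same half-space of this affine hull. The given inequality is thus valid for $\cP$.

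Now let $\vb\in\cM\setminus\{\bm0\}$. Take $\bar\vq=\bm1$, so that $\bm0$ is interior to $\Pi(\bar\vq)$. Let $\Theta$ consist of $\bm0$ and a basis of $\vb^\perp$ scaled into $\Pi(\bar\vq)$. Theorem~\ref{thm:fiber} gives an instance with $n=(d+1)|\cA|$. Its fiber $\cH(\bar\vx)$ is full-dimensional, contains $\Theta$, and satisfies $\vb^\top\vt\le0$. This inequality therefore defines a facet of the fiber, and every linear description of the fiber contains a positive multiple of it. One such description comes from substituting $\bar\vx$ into the facets of the full-dimensional polyhedron $\conv(\cS)$. The corresponding facet has supply $\vb$ after scaling. It is not valid for $\cP$, since $\bm0$ is interior to $\Pi(\bar\vq)$.

(b) By~\eqref{eq:envelope}, the map $\vb\mapsto\hat f_\vb(\vx)$ is continuous and positively homogeneous on $\cB$. If the closure of $\R_+\cF$ contains $\cM$, it follows that $\cR_\cF\subseteq\cR_\cM=\conv(\cS)$. Otherwise, Lemma~\ref{lem:witness} with $I=\varnothing$ gives a point of $\cR_\cF\setminus\conv(\cS)$.
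\end{proofof}

\begin{proofof}{Corollary~\ref{cor:theta}}
Call $(u,v)$, with $u\ne v$, a \emph{double pair} if there are two arc-disjoint $u\leadsto v$ paths. Then $\ve_u-\ve_v\in\cM$. Every node with two outgoing arcs is the first node of a double pair: extend both arcs to $t$ and stop where the extensions first meet. Likewise, every node with two incoming arcs is the second node of one. In particular, a double pair exists.

If there are two double pairs, then $\cM$ has dimension at least two, and Theorem~\ref{thm:hull}(b) excludes finite families. If $(u,v)$ is the only one, then paths can branch only at $u$ and merge only at $v$, so the network is a theta network.

It remains to compute $\cM$ on a theta network. Let $\vb\in\cM$. The flow on a bridge is constant over $\Lambda(\vb)$, hence zero. The flows on two arcs of the same $u\leadsto v$ path differ by a constant, and both have minimum zero, so they are equal. Thus $\cM=\R_+(\ve_u-\ve_v)$, and Theorem~\ref{thm:hull}(b) gives the remaining claims.
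\end{proofof}

\subsection{General followers}

\begin{proofof}{Theorem~\ref{thm:general}}
Since $\Lambda(\vb^r)$ is bounded, $D$ has no nonzero nonnegative kernel vector. So its columns are nonzero, every $\Lambda(\vb)$ is bounded, and $D^\top\vt<\bm0$ has a solution. The sets $\Pi(\vq)$ are therefore full-dimensional pointed polyhedra with a common recession cone, the polar of $\cB$. It follows that $\conv(\cS)$ is a polyhedron, that its cuts have supplies in $\cB$, and that~\eqref{eq:envelope} holds. The proofs of Lemmas~\ref{lem:fixed} and~\ref{lem:witness} and of Theorems~\ref{thm:fiber} and~\ref{thm:hull} use nothing else about $D$.

Write $\underline\vl=\underline\vl(\vb^r)$ and $\bm\gamma=(\vb^r)^\circ$. Then
\[
 \cW_\vy=\{D\vw:\vw\ge\vy-\underline\vl,\ \supp\vw\subseteq\supp\vy\}.
\]
The proof that (c) implies (a) applies with the coordinates satisfying $y_a>\underline\lambda_a$ in place of the non-bridge arcs of $\vy$. Indeed, the weights $w^k_a$ are bounded away from zero on these coordinates, and every $\vy'\in\Y$ has $y'_a\ge y_a$ on all others.

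If (c) fails at $\vy$, apply Lemma~\ref{lem:witness} with $I=\supp\vy$. Then $(\bar\vx,\bm0,\vy)\in\cE(\cR_\cF)$. Suppose that $(\bar\vx,\vy)$ were a convex combination of feasible pairs $(\vx^i,\vy^i)$ with positive weights. Since $\vy$ is a vertex, every $\vy^i$ equals $\vy$. By Lemma~\ref{lem:fixed}, $f_{\bm\gamma}(\vx^i)=\vq(\vx^i)^\top(\vy-\underline\vl)$. Hence
\[
 \hat f_{\bm\gamma}(\bar\vx)\ge\vq(\bar\vx)^\top(\vy-\underline\vl)=0,
\]
a contradiction. So some linear objective strictly separates $(\bar\vx,\vy)$ from the finitely many feasible pairs, and (a) fails.

Now assume that each coordinate vanishes somewhere on $\Y$, so that $\underline\vl=\bm0$. By (c), a single $\vb$ always closes the gap exactly when, for each $\vy\in\Y$, some $\vw(\vy)\in\Lambda(\vb)$ has the same support as $\vy$. In that case, $\Lambda(\vb)$ at $\vw(\vy)$ and $\conv(\Y)$ at $\vy$ have the same tangent cone, namely
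\[
 \{\bm v\in\ker D:v_a\ge0\text{ for }a\notin\supp\vy\}.
\]
The corresponding normal cones cover $\R^\cA$, so the two polytopes have the same normal fan. If $\conv(\Y)$ is indecomposable, then $\vw(\vy)=\kappa\vy+\bm v$ for a fixed $\kappa>0$ and a fixed $\bm v$. Choosing $\vy$ with $y_a=0$ shows that $v_a=0$. Hence $\vb=\kappa\vb^r$.

If $\conv(\Y)$ is decomposable, take a polytope with the same normal fan that is not a translated multiple of it. Translate it so that every coordinate has minimum zero. Its affine hull is parallel to that of $\Y$, so $D$ takes a constant value $\vb$ on it. Its vertex $\vw(\vy)$ corresponding to $\vy$ minimizes a coordinate exactly when $\vy$ does. The two thus have the same support, and $\vb$ always closes the gap. If $\vb=\kappa\vb^r$, linear independence of the columns in $\supp\vy$ would give $\vw(\vy)=\kappa\vy$ for all $\vy$, a contradiction.
\end{proofof}

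\subsection{The tree method}

\begin{proofof}{Proposition~\ref{prop:forever}}
Take two arcs $a_1,a_2$ from $r$ to $t$ with costs $0$ and $1-2x$, and arcs $r\to u\to t$ of cost one each. The leader minimizes $-x+1-y_{a_1}$ with $x\in\{0,1\}$. The network is that of~\cite[Example~1]{PCY} with an expensive route added. This is the instance of Lemma~\ref{lem:test} for the path $\{a_1\}$ and the detour $\{a_2\}$. Its optimum is zero, and the bound is negative as long as no added supply is a positive multiple of $\ve_r$.

Suppose that none has been added before iteration $k$. The bound is negative, so the method does not stop, $\vy^k=\{a_1\}$, and $\theta^k_r=0$. The two arcs at $u$ are not both active, since that would give $\theta^k_r=2$. The forest connects $r$ to $t$, so it contains an arc with column $\ve_r$. The second basis vector then has a nonzero entry at $u$, and so does $\vb^k$. The claim follows by induction.
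\end{proofof}

\begin{proofof}{Theorem~\ref{thm:weights}}
(a) Choose $\gamma\in(0,1]$ such that $\omega_0(N-3)\ge1+2\omega_1(1+\gamma)$. The nodes are $r,v,u_1,\dots,u_{N-3},t$. Two arcs $r\to v$ cost $6x$ and $6(1-x)$. The arcs $v\to u_i$ and $u_i\to t$ cost zero, and an arc $a^*$ from $r$ to $t$ costs $\gamma$. The leader minimizes $-y_{a^*}$ with $x\in\{0,1\}$. For both values of $x$, a shortest path costs zero, so the optimum is zero.

Define a potential $\bm p$ by $p_r=\gamma$, $p_v=-2$ and $p_{u_i}=-1$. The point $(\frac12,\bm p,\{a^*\})$ lies in $\cE(\cP)$ and has the least possible value, $-1$. We prove by induction that $(\vb^k)^\top\bm p\le-1$ for all $k$.

The basis in Step~2 has $N-1$ vectors. At most one comes from an arc $r\to v$, and its inner product with $\bm p$ is $\gamma+2$. At most one comes from $a^*$, with inner product $\gamma$. Every other arc column has inner product $-1$, and every earlier supply has inner product at most $-1$. Therefore
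\[
 (\vb^k)^\top\bm p\le2\omega_1(1+\gamma)-\omega_0(N-3)\le-1 .
\]
Both $(0,\bm0)$ and $(1,\bm0)$ lie in $\cS$, so $\ell_k(\frac12)\ge0$. Hence $(\frac12,\bm p)$ satisfies every added cut. The bound stays at $-1$, and the method never stops.

(b) Suppose that the run is infinite. We first use Kelley's compactness argument~\cite{Kelley}. Induction gives $\|\vb^k\|\le2d\omega_1/(1-\rho)$. The values $f_{\vb^k}(\vx)$ for $\vx\in\X$ are attained at vertices of finitely many fixed polyhedra, so they are uniformly bounded. Each $\ell_k$ agrees with $f_{\vb^k}$ on a subset of $\X$ that affinely spans $\aff(\X)$. Hence the functions $(\vb^k)^\top\vt-\ell_k(\vx)$ have a common Lipschitz constant $C$ on $\cP$.

Let $\nu_k=(\vb^k)^\top\vt^k-\hat f_{\vb^k}(\vx^k)$ be the violation of cut $k$. Later iterates satisfy this cut, so
\[
 0\le\nu_k\le C\,\|(\vx^k,\vt^k)-(\vx^l,\vt^l)\|\qquad\text{for }l>k .
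\]
The iterates lie in the compact set $\cE(\cP)$. Along a convergent subsequence we therefore have $\nu_k\to0$.

We now compare $\nu_k$ with the violation of root cuts. Let $\vt\in\cH(\vx^k)$ maximize $(\vb^k)^\top\vt$, so that $\nu_k=(\vb^k)^\top(\vt^k-\vt)$. The selected inequalities hold at $(\vx^k,\vt)$ and are active at $(\vx^k,\vt^k)$. So every selected vector has a nonnegative inner product with $\vt^k-\vt$. The arcs of $\vy^k$ are active, so $T$ contains an undirected path from $r$ to $t$. Thus $\ve_r$ is a combination of the columns of $T$ with coefficients in $\{0,\pm1\}$, and
\[
 \theta^k_r-\hat f_{\vb^r}(\vx^k)\ \le\ \theta^k_r-\theta_r\ \le\ \sum_{a\in T}D_a^\top(\vt^k-\vt)\ \le\ \frac{\nu_k}{\omega_0}.
\]
Since $\hat f_{\vb^r}$ is continuous, the limit of the subsequence satisfies all root cuts. By Theorem~\ref{thm:gap}, its value is at least the optimum. The bounds are nondecreasing and never exceed the optimum, so they converge to it.
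\end{proofof}

\end{document}
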